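\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Lipschitz-Regularized Divergences Determine the Sample Complexity of Locally Private Testing on Every Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to universal constants, how many samples are needed to distinguish two distributions when each observation is privatized by its owner under metric differential privacy. The model includes geo-indistinguishability and $\eps$-local differential privacy for every $\eps$. We assume nothing about dimension, densities or tails. The answer is expressed through an $\alpha$-divergence whose test functions have Lipschitz logarithms. No private mechanism retains more than this divergence, and we construct one mechanism that retains a constant fraction of it for all $\alpha\in[-1,2]$ at once. Unless a single private report already nearly separates the hypotheses, this mechanism is optimal up to constants for all error levels at most $1/8$, even among fully interactive protocols. In the remaining case, one-bit mechanisms are optimal up to constants. For $\eps$-local privacy we obtain a closed formula for every pair of distributions; at constant error it is equivalent to an infimal convolution of squared Hellinger and squared total variation distances. For geo-indistinguishability we obtain explicit bounds through local Wasserstein distances, and we show that the usual $\eps^{-2}$ sample complexity can fail when the tail index is below two.
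\end{abstract}

\section{Introduction}
In locally private learning, each user randomizes an observation before anyone else sees it. When the observations are locations or embeddings, the randomization is usually calibrated to a metric $d$ on the data space $\CX$. A mechanism $K$ is called \emph{$d$-private} if
\begin{equation}\label{eq:privacy}
K(A\mid x)\le e^{d(x,y)}K(A\mid y)\qquad\text{for all }x,y\in\CX\text{ and all events }A
\end{equation}
\cite{CABP,DHPRZ}. The choice $d(x,y)=\eps|x-y|$ gives geo-indistinguishability \cite{ABCP}, and $d(x,y)=\eps\mathbf 1_{x\ne y}$ gives $\eps$-local differential privacy ($\eps$-LDP).

The most basic learning task is to decide whether the data come from $P$ or from $Q$. Its sample complexity underlies two-point lower bounds for estimation and the analysis of hypothesis selection. At constant error, it is known up to constants for every pair $(P,Q)$ without privacy, under central differential privacy \cite{CKMSU}, and under $\eps$-LDP with $\eps\le1$ \cite{DJW}. The rest of the local model is less well understood. Already for $\eps$-LDP with large $\eps$, the answer is not determined by the Hellinger and total variation distances \cite{PAJL}. To our knowledge, no formula covering all pairs was known in that case, and no characterization was known for general metrics.

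We solve this problem with a regularized divergence. Write $Pg=\int g\diff P$. For $\lambda\ge1$, set
\begin{equation}\label{eq:hockey}
E^d_\lambda(P\|Q)\coloneqq\sup_{\gamma\ge0,\ \gamma\ 1\text{-Lipschitz}}\big\{Pe^{-\gamma}-\lambda\,Qe^{-\gamma}\big\},
\end{equation}
and define
\begin{equation}\label{eq:divergence}
D^d_\alpha(P\|Q)\coloneqq\int_1^\infty\Big(\lambda^{\alpha-2}E^d_\lambda(P\|Q)+\lambda^{-1-\alpha}E^d_\lambda(Q\|P)\Big)\diff\lambda .
\end{equation}
Without the Lipschitz constraint, \eqref{eq:divergence} is the ordinary $\alpha$-divergence $D_\alpha$. Each supremum in \eqref{eq:hockey} is a linear problem in the single function $e^{-\gamma}$, and it is dual to a transport problem. Our results are of three kinds.

\begin{itemize}
\item \textbf{One near-optimal mechanism.} Every $d$-private $K$ satisfies $D_\alpha(KP\|KQ)\le D^d_\alpha(P\|Q)$. We construct a $d$-private $K^\star$, depending only on $(P,Q,d)$, that reverses this inequality up to a universal factor for all $\alpha\in[-1,2]$ (Theorem~\ref{thm:main}). The metric is not inflated by any constant. This matters because the sample complexity can depend exponentially on $d$.

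\item \textbf{Sample complexity at all error levels.} For error probabilities $\delta_0,\delta_1\le1/8$, the optimal number of users is
\begin{equation}\label{eq:headline}
n^\star\asymp\frac{\log\frac1{\delta_0\delta_1}}{D^d_\alpha(P\|Q)},\qquad
\alpha=\frac{\log\delta_1}{\log\delta_0+\log\delta_1},
\end{equation}
whenever $\TV(P,Q)\le15/16$, and without any condition when $\delta_0=\delta_1=1/8$ (Theorem~\ref{thm:sample}). The upper bound uses $K^\star$ without interaction, while the lower bound allows users to be queried repeatedly and adaptively. Remark~\ref{rem:singular} settles the nearly singular pairs.

\item \textbf{Explicit formulas.} We evaluate $D^d_\alpha$ exactly for $\eps$-LDP. At constant error this gives
\[
\frac1{n^\star}\asymp\inf_\eta\Big\{D_{1/2}(\eta\|Q)+\frac{(e^\eps-1)^2}{e^\eps}\,\TV(P,\eta)^2\Big\}
\]
for all $P$, $Q$ and $\eps$ (Theorem~\ref{thm:ldp}). For geo-indistinguishability, a power tail of index $\beta<2$ is distinguished from a lighter tail with $\Theta\big((\eps^{-1}\log\eps^{-1})^\beta\big)$ samples (Theorem~\ref{thm:tails}).
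\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} collects definitions. We construct $K^\star$ in Section~\ref{sec:mechanism} and derive the sample complexity in Section~\ref{sec:sample}. Section~\ref{sec:explicit} states the explicit formulas, which are proved in the appendices, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}
\textbf{Locally private testing.} For $\eps\le1$, the sample complexity at constant error is of order $\eps^{-2}\TV(P,Q)^{-2}$ \cite{DJW}. The extremal mechanisms on finite alphabets are described in \cite{KOV}, and contraction inequalities are proved in \cite{AZ,ZA}. The closest work is that of Pensia, Asadi, Jog and Loh \cite{PAJL}. They solve the problem for binary alphabets, determine up to a logarithm the worst case over pairs with given Hellinger and total variation distances, and give algorithms for finding good mechanisms. Unequal error levels are treated in \cite{PJL}, which extends those algorithms but leaves aside the private contraction of the relevant divergences. Recent work gives finite-sample R\'enyi bounds \cite{BVE} and results for uniformly bounded distributions \cite{GSOS}. Restricting to the best one-bit mechanism does not resolve the problem, since it can lose a logarithmic factor even without privacy \cite{PJLcomm}.

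\noindent\textbf{Interaction.} Joseph, Mao, Neel and Roth \cite{JMNR} show that full interaction does not help at constant error and small $\eps$. Kazemi, Pensia and Jog \cite{KPJ} show that sequential interaction, in which each user speaks once, does not help under general information constraints. Our lower bound covers full interaction for every metric and for unequal error levels.

\noindent\textbf{Metric privacy and the central model.} For a given prior and loss on a finite space, an optimal $d$-private mechanism can be found by linear programming \cite{BCP}. Our concern is a formula for the statistical cost, on arbitrary spaces. In the central model, where a trusted curator holds all the data, clamped likelihood ratios give the optimal sample complexity \cite{CKMSU} and the optimal growth rate of e-values \cite{JGBFR}.

\noindent\textbf{Regularized divergences.} Restricting the variational formula of an $f$-divergence to Lipschitz functions yields an infimal convolution with the Wasserstein distance \cite{DM,BDKPR}. Its finiteness for heavy-tailed distributions is studied in \cite{CGKRZ}. Our divergence differs in that it constrains logarithms of test functions, separately at each level $\lambda$. The integral representation behind \eqref{eq:divergence} is classical \cite{SV}. Hirche and Tomamichel \cite{HT} use it in a similar way to define quantum $f$-divergences.

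\section{Background}\label{sec:background}
Let $\CX$ be a measurable space with a finite-valued pseudometric $d$, and let $P,Q$ be probability measures on it. All functions are measurable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal multiplicative constants unless we say otherwise.

Let $f_\alpha$ be determined by $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(u)=u^{\alpha-2}$. If $p,q$ are densities with respect to a common measure, then $D_\alpha(P\|Q)=\int qf_\alpha(p/q)$, with the usual limits where a density vanishes. We have $D_\alpha(P\|Q)=D_{1-\alpha}(Q\|P)$. The values $\alpha=1$ and $\alpha=2$ give the Kullback--Leibler divergence and half the $\chi^2$-divergence, and $D_{1/2}=2\int(\sqrt p-\sqrt q)^2$. For $0<\alpha<1$,
\begin{equation}\label{eq:affinity}
A_\alpha(P,Q)\coloneqq\int p^\alpha q^{1-\alpha}=1-\alpha(1-\alpha)D_\alpha(P\|Q).
\end{equation}
Taylor's formula gives the pointwise identity
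\begin{equation}\label{eq:taylor}
qf_\alpha(p/q)=\int_1^\infty\Big(\lambda^{\alpha-2}(p-\lambda q)_++\lambda^{-1-\alpha}(q-\lambda p)_+\Big)\diff\lambda .
\end{equation}
Thus $D_\alpha$ is given by \eqref{eq:divergence} with $E_\lambda^d$ replaced by the hockey-stick divergence
\[
E_\lambda(P\|Q)=\int(p-\lambda q)_+=\sup_A\{P(A)-\lambda Q(A)\}.
\]

Introduce the cone of log-Lipschitz functions and its bounded part,
\[
\CC=\big\{f:\CX\to[0,\infty)\ :\ f(x)\le e^{d(x,y)}f(y)\text{ for all }x,y\big\},\qquad
\CL=\{g\in\CC:g\le1\}.
\]
A Markov kernel $K$ is $d$-private exactly when $K(A\mid\cdot)\in\CL$ for every $A$. We write $KP$ for its output law. In this notation, $E^d_\lambda(P\|Q)=\sup_{g\in\CL}\{Pg-\lambda Qg\}$.

The cone $\CC$ is closed under minima, and under countable sums that are finite at one point. A nonzero element is strictly positive, and its reciprocal belongs to $\CC$. Every $f\in\CC$ satisfies
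\begin{equation}\label{eq:increment}
f(x)-f(y)\le(1-e^{-d(x,y)})f(x).
\end{equation}

\begin{lemma}\label{lem:complete}
If $F_1,F_2,\dots\in\CC$ and $F=\sum_jF_j\le1/2$, then the mechanism with $K(j\mid x)=F_j(x)$ for $j\ge1$ and $K(0\mid x)=1-F(x)$ is $d$-private.
\end{lemma}
\begin{proof}
It suffices to show that $1-F\in\CC$. By \eqref{eq:increment} and $F\le1-F$,
\[
(1-F(x))-(1-F(y))\le(1-e^{-d(x,y)})F(y)\le(e^{d(x,y)}-1)(1-F(y)).\qedhere
\]
\end{proof}

\begin{remark}[Transport formulation]
When $\CX$ is finite,
\[
E^d_\lambda(P\|Q)=\min_\pi E_\lambda(P\|\eta_\pi),\qquad \eta_\pi(x)=\sum_ye^{-d(x,y)}\pi(y,x),
\]
where $\pi$ ranges over transport plans with first marginal $Q$. In words, $Q$ may be moved towards $P$, but only a fraction $e^{-d}$ of the transported mass arrives. Indeed, by the minimax theorem the minimum equals $\max_{0\le u\le1}\{Pu-\lambda Q\bar u\}$, where $\bar u(y)=\max_xe^{-d(x,y)}u(x)$. This is $E^d_\lambda(P\|Q)$ because $u\le\bar u\in\CL$, with equality when $u\in\CL$.
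\end{remark}

The next example shows that the standard mechanism can be far from optimal.

\begin{example}\label{ex:laplace}
Let $\CX=[0,1]$ and $d(x,y)=|x-y|$. For an integer $m\ge1$, let $P$ and $Q$ have densities $1+\cos2\pi mx$ and $1-\cos2\pi mx$. At constant error, a test based on adding standard Laplace noise needs $\Omega(m^4)$ samples, whereas a private one-bit mechanism needs $O(m^2)$.
\end{example}
\begin{proof}
Let $\ell(z)=e^{-|z|}/2$ and $\psi(x)=(1-\cos2\pi mx)\mathbf 1_{[0,1]}(x)/(2\pi^2m^2)$. In the sense of distributions, $p-q=\psi''$, and therefore
\[
(p-q)*\ell=\psi*\ell-\psi=O(m^{-2}e^{-|z|}).
\]
Since $q*\ell\gtrsim e^{-|z|}$, the squared Hellinger distance between the outputs is $O(m^{-4})$. This gives the first claim. For the second, let $\gamma(x)=(1+\cos2\pi mx)/(2\pi m)$. By Lemma~\ref{lem:complete}, a bit with mean $(1+\gamma(x))/4$ is private. Its means under $P$ and $Q$ differ by $1/(8\pi m)$.
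\end{proof}

\section{One private mechanism attains $D^d_\alpha$ up to a constant}\label{sec:mechanism}
Different values of $\lambda$ in \eqref{eq:hockey} call for different test functions. These functions may overlap, whereas the output probabilities of a mechanism must sum to one. Choosing among them at random loses a factor equal to their number. Multiplying them by cutoff functions can violate \eqref{eq:privacy}. In Section~\ref{sec:scales} we avoid both losses, and in Section~\ref{sec:char} we deduce the characterization.

\subsection{Fitting all scales into one mechanism}\label{sec:scales}
We will cap a function $g\in\CL$ by $1/N$, where $N\in\CC$ records the competing functions. The cap preserves membership in $\CC$. The following lemma expresses the removed part through two admissible test functions that are no larger than $N$.

\begin{lemma}\label{lem:cap}
Let $g\in\CL$ and $0\ne N\in\CC$. There are $G,G'\in\CL$ with $G,G'\le N$ such that
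\[
g-\min\{g,1/N\}=9G'-8G .
\]
\end{lemma}
\begin{proof}
Denote the left-hand side by $h$, and put
\[
G=\frac N{1+N},\qquad G'=\frac{8G+h}9 .
\]
Then $G=(1+1/N)^{-1}\in\CC$. Since $h\le1$ and $h$ vanishes on $\{N\le1\}$, both $G$ and $G'$ are at most $\min\{1,N\}$. It remains to prove $G'(x)\le e^{r}G'(y)$, where $r=d(x,y)$.

If $N(x)\le1$, this follows from $h(x)=0\le h(y)$ and $G\in\CC$. Suppose that $N(x)>1$. Since $N(y)\ge e^{-r}N(x)$,
\[
e^rG(y)-G(x)\ge\frac{N(x)}{1+e^{-r}N(x)}-\frac{N(x)}{1+N(x)}
\ge\Big(\frac{N(x)}{1+N(x)}\Big)^2(1-e^{-r})\ge\frac{1-e^{-r}}4 .
\]
Also, $h=(g-\min\{1,1/N\})_+$ is the positive part of a difference of two elements of $\CL$. By \eqref{eq:increment}, $h(x)-h(y)\le2(1-e^{-r})$. Hence
\[
9\big(e^rG'(y)-G'(x)\big)\ge2(1-e^{-r})+h(y)-h(x)\ge0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cover}
Let $R$ be a probability measure and $\nu$ a finite signed measure on $\CX$, and put $B=306$. There is a $d$-private mechanism $K$ with outputs $0,1,2,\dots$ such that, with $F_j=K(j\mid\cdot)$,
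\begin{equation}\label{eq:cover}
\sum_j\big(|\nu F_j|-t\,RF_j\big)_+\ge\frac1{12B}\sup_{g\in\CL}\big\{|\nu g|-4t\,Rg\big\}\qquad\text{for all }t\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
Let $M=\sup_{g\in\CL}|\nu g|$. If $M=0$, any mechanism will do, so assume $M>0$.

\emph{Step 1: one function per scale.} Put $a_j=MB^{-j}$ for $j\ge0$, and
\[
m_j=\inf\{Rg:\ g\in\CL,\ |\nu g|=a_j\},\qquad j\ge1 .
\]
The set is nonempty because $\CL$ is closed under multiplication by numbers in $[0,1]$.

We claim that $m_j>0$. Otherwise, some minimizing sequence converges to zero $R$-almost everywhere. It then converges to zero at one point, hence at every point by the definition of $\CC$. Dominated convergence contradicts $|\nu g|=a_j$.

Scaling $g$ down by the factor $a_j/|\nu g|$ shows that
\begin{equation}\label{eq:ratio}
g\in\CL,\quad|\nu g|\ge a_j\qquad\Longrightarrow\qquad\frac{Rg}{|\nu g|}\ge\frac{m_j}{a_j}.
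\end{equation}
In particular, $m_{j+1}\le m_j/B$. Choose $g_j\in\CL$ with $|\nu g_j|=a_j$ and $Rg_j\le2m_j$.

\emph{Step 2: removing the overlap.} Define
\[
N_j=\sum_{l>j}4^{l-j}g_l,\qquad u_j=\min\{g_j,1/N_j\}.
\]
We have
\begin{equation}\label{eq:massN}
RN_j\le2m_{j+1}\sum_{i\ge1}4^iB^{-(i-1)}\le9m_{j+1}.
\end{equation}
Thus $N_j$ is finite at some point, so $0\ne N_j\in\CC$ and $u_j\in\CL$.

For $l>j$ we have $u_ju_l\le g_l/N_j\le4^{-(l-j)}$. Fix $x$ and $J$, and let $j_*$ maximize $u_j(x)$ over $j\le J$. Then
\[
u_j(x)^2\le u_j(x)u_{j_*}(x)\le4^{-|j-j_*|}\qquad\text{for all }j\le J.
\]
Taking square roots, summing, and letting $J\to\infty$ gives $\sum_ju_j\le3$. By Lemma~\ref{lem:complete}, the functions $F_j=u_j/6$, $j\ge1$, define a $d$-private mechanism.

\emph{Step 3: the cap keeps half of the signal.} By Lemma~\ref{lem:cap}, $g_j-u_j=9G'-8G$ with $G,G'\in\CL$ bounded by $N_j$. By \eqref{eq:massN}, both have $R$-integral at most $9m_{j+1}$. Applying \eqref{eq:ratio} at index $j+1$ gives $|\nu G|,|\nu G'|\le9a_{j+1}$. Therefore
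\[
|\nu(g_j-u_j)|\le153\,a_{j+1}=a_j/2 .
\]
Together with $Ru_j\le2m_j$, this yields
\begin{equation}\label{eq:outputs}
|\nu F_j|\ge\frac{a_j}{12},\qquad\frac{RF_j}{|\nu F_j|}\le\frac{4m_j}{a_j}.
\end{equation}

\emph{Step 4: comparison with any test function.} Let $g\in\CL$ with $\nu g\neq0$, and choose $j\ge1$ with $a_j<|\nu g|\le a_{j-1}$. By \eqref{eq:ratio} and \eqref{eq:outputs},
\[
\big(|\nu F_j|-t\,RF_j\big)_+
=|\nu F_j|\Big(1-t\frac{RF_j}{|\nu F_j|}\Big)_+
\ge\frac{|\nu g|}{12B}\Big(1-4t\frac{Rg}{|\nu g|}\Big)_+ .
\]
Functions with $\nu g=0$ contribute at most zero to the supremum, so \eqref{eq:cover} follows.
\end{proof}

\subsection{The largest divergence that a private mechanism can retain}\label{sec:char}
\begin{theorem}[Characterization for arbitrary $P$, $Q$ and $d$]\label{thm:main}
Let $C_0=3\cdot10^4$. There is a $d$-private mechanism $K^\star$ with countably many outputs such that, for every $\alpha\in[-1,2]$,
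\[
\frac1{C_0}D^d_\alpha(P\|Q)\le D_\alpha(K^\star P\|K^\star Q)\le\sup_{K\ d\text{-private}}D_\alpha(KP\|KQ)\le D^d_\alpha(P\|Q).
\]
The supremum is over mechanisms with arbitrary output spaces, and infinite values are allowed.
\end{theorem}
\begin{proof}
If $K$ is private, then $K(A\mid\cdot)\in\CL$ for every $A$. Hence $E_\lambda(KP\|KQ)\le E^d_\lambda(P\|Q)$, and likewise with $P$ and $Q$ exchanged. Integrating in $\lambda$ proves the last inequality.

For the first inequality, we use that for $\alpha\le2$ and numbers $p,q>0$,
\begin{equation}\label{eq:fold}
qf_\alpha(p/q)\ge\int_0^\infty(1+t)^{\alpha-2}\big(|p-q|-tq\big)_+\diff t .
\end{equation}
When $p\ge q$, this is an equality by \eqref{eq:taylor}. When $p<q$, Taylor's formula writes the left-hand side as $\int_0^1(1-t)^{\alpha-2}(q-p-tq)_+\diff t$, and $(1-t)^{\alpha-2}\ge(1+t)^{\alpha-2}$.

Apply Proposition~\ref{prop:cover} with $\nu=P-Q$ and $R=Q$, and call the resulting mechanism $K_Q$. Summing \eqref{eq:fold} over its outputs and using \eqref{eq:cover}, we get
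\begin{align*}
D_\alpha(K_QP\|K_QQ)&\ge\frac1{12B}\int_0^\infty(1+t)^{\alpha-2}E^d_{1+4t}(P\|Q)\diff t\\
&\ge\frac1{48B}\int_1^\infty\lambda^{\alpha-2}E^d_\lambda(P\|Q)\diff\lambda .
\end{align*}
Let $K_P$ be the mechanism obtained with $R=P$. Since $1-\alpha\le2$, the same argument gives
\[
D_\alpha(K_PP\|K_PQ)=D_{1-\alpha}(K_PQ\|K_PP)\ge\frac1{48B}\int_1^\infty\lambda^{-1-\alpha}E^d_\lambda(Q\|P)\diff\lambda .
\]
Let $K^\star$ choose between $K_P$ and $K_Q$ by a fair coin and publish both the coin and the output. It is $d$-private and does not depend on $\alpha$. Its divergence is the average of the two divergences above, and $96B\le C_0$.
\end{proof}

\begin{remark}[Fisher information]
The same construction determines the Fisher information that survives privatization. Let $X\sim R$, let $s\in L^2(R)$ be a score function, and let $Z$ be the output of $K$. Then
\[
\sup_{K\ d\text{-private}}\E\big[\E[s(X)\mid Z]^2\big]\asymp\int_0^\infty\sup_{g\in\CL}\big\{|R(sg)|-t\,Rg\big\}\diff t .
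\]
To see this, write $v=\E[s(X)\mid Z]$ and $v^2=2\int_0^\infty(|v|-t)_+\diff t$. The upper bound follows by taking $g=K(\{\pm v>t\}\mid\cdot)$. The lower bound is Proposition~\ref{prop:cover} with $\diff\nu=s\diff R$.
\end{remark}

\section{Sample complexity with unequal errors and full interaction}\label{sec:sample}
There are $n$ users holding $x_1,\dots,x_n$. A \emph{protocol} runs for a fixed finite number of rounds. In each round, the transcript so far determines a user and a Markov kernel from $\CX$ to a countable set. That user applies the kernel and publishes the result. Users may speak many times, and constant kernels supply public randomness. The protocol is $d$-private if the whole transcript satisfies \eqref{eq:privacy} as a function of each $x_i$, with the other inputs fixed.

Let $\Pi_P$ and $\Pi_Q$ be the laws of the transcript for i.i.d.\ inputs from $P$ and from $Q$. Let $n^\star(\delta_0,\delta_1)$ be the least $n$ for which some private protocol and decision rule have error at most $\delta_0$ under $P$ and at most $\delta_1$ under $Q$. For $0<\alpha<1$, put
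\[
A^\star_\alpha=\inf_{K\ d\text{-private}}A_\alpha(KP,KQ).
\]
We first show that interaction cannot lower the affinity at all. The factorization of transcript probabilities used below is standard; see \cite{BGMNW,JMNR}.

\begin{lemma}\label{lem:interaction}
Every $d$-private protocol with $n$ users satisfies $A_\alpha(\Pi_P,\Pi_Q)\ge(A^\star_\alpha)^n$.
\end{lemma}
\begin{proof}
For $f\in\CL$, define
\[
V(f)=\inf\Big\{\sum_m(Pf_m)^\alpha(Qf_m)^{1-\alpha}\ :\ f=\sum_mf_m,\ f_m\in\CC\Big\},
\]
where the decompositions are countable. Concatenating decompositions shows that $V$ is countably subadditive. Moreover, $0\le V(f)\le(Pf)^\alpha(Qf)^{1-\alpha}$ and $V(1)\ge A^\star_\alpha$.

The probability of a transcript prefix $z$ is $\prod_if_i^z(x_i)$, where $f_i^z$ is the product of the probabilities of the messages sent by user $i$. Discard the prefixes that have probability zero for every input. For each remaining prefix, fix the other inputs so that their factors are positive. Privacy then gives $f^z_i\in\CL$. Let
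\[
S_r=\sum_{z\text{ of length }r}\ \prod_{i=1}^nV(f_i^z).
\]
If user $i$ speaks after $z$, then $f_i^z=\sum_mf_i^{zm}$, where $m$ is the next message, and the other factors do not change. Subadditivity gives $S_{r+1}\ge S_r$. At the final round $T$,
\[
A_\alpha(\Pi_P,\Pi_Q)=\sum_z\prod_i(Pf_i^z)^\alpha(Qf_i^z)^{1-\alpha}\ge S_T\ge S_0=V(1)^n.\qedhere
\]
\end{proof}

For non-interactive protocols the lemma also holds with arbitrary output spaces, because affinities multiply. The passage from affinities to error probabilities in the next proof is the Chernoff--H\"older argument, with the order chosen from the error levels as in \cite{PJL,KPJ}.

\begin{theorem}[Sample complexity]\label{thm:sample}
Let $0<\delta_0,\delta_1\le1/8$, and set $a=\log(1/\delta_0)$, $b=\log(1/\delta_1)$ and $\alpha=b/(a+b)$.
\begin{enumerate}
\item[(i)] Applying $K^\star$ independently to each observation, followed by a likelihood ratio test, gives
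\[
n^\star(\delta_0,\delta_1)\le\frac{3C_0(a+b)}{D^d_\alpha(P\|Q)}.
\]
\item[(ii)] If $A^\star_\alpha\ge1/16$, and in particular if $\TV(P,Q)\le15/16$, then
\[
n^\star(\delta_0,\delta_1)\ge\frac{a+b}{9D^d_\alpha(P\|Q)}.
\]
\item[(iii)] For all $P$, $Q$ and $d$, we have $n^\star(1/8,1/8)\asymp1/D^d_{1/2}(P\|Q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $D=D^d_\alpha(P\|Q)$ and
\[
h=\frac{ab}{a+b}=\alpha(1-\alpha)(a+b)\ge\tfrac32\log2>1 .
\]

(i) Suppose all users apply a mechanism whose output affinity is $A$. Decide for $Q$ when $\diff\Pi_Q/\diff\Pi_P>\tau$. By Markov's inequality, the errors under $P$ and $Q$ are at most
\begin{equation}\label{eq:chernoff}
\tau^{-(1-\alpha)}A^n\qquad\text{and}\qquad\tau^\alpha A^n .
\end{equation}
For $\tau=e^{a-b}$, these are at most $e^{-a}$ and $e^{-b}$ as soon as $A^n\le e^{-2h}$. For $K^\star$, Theorem~\ref{thm:main} and \eqref{eq:affinity} give $A\le\exp(-\alpha(1-\alpha)D/C_0)$. Thus $n=\lceil2C_0(a+b)/D\rceil$ suffices. Finally, $E^d_\lambda\le1$ implies $\alpha(1-\alpha)D\le1$. Hence $(a+b)/D\ge h>1$, which absorbs the rounding.

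(ii) Apply H\"older's inequality on the two decision regions of a successful protocol. With Lemma~\ref{lem:interaction}, this gives
\begin{equation}\label{eq:converse}
(A^\star_\alpha)^n\le A_\alpha(\Pi_P,\Pi_Q)\le\delta_0^\alpha+\delta_1^{1-\alpha}=2e^{-h}\le e^{-h/3}.
\end{equation}
For $A\in[1/16,1]$ we have $\log(1/A)\le3(1-A)$. Theorem~\ref{thm:main} gives $1-A^\star_\alpha\le\alpha(1-\alpha)D$. Therefore $3n\alpha(1-\alpha)D\ge h/3$, as claimed. The condition on total variation is sufficient because $A^\star_\alpha\ge A_\alpha(P,Q)\ge1-\TV(P,Q)$.

(iii) Only the lower bound in the case $A^\star_{1/2}<1/16$ remains. There $D\ge4(1-A^\star_{1/2})>1$, while $n^\star\ge1$.
\end{proof}

\begin{remark}[Nearly singular pairs]\label{rem:singular}
If $A^\star_\alpha<1/16$, one bit per user is optimal up to constants. Let $A^{\rm bit}_\alpha$ be the infimum of the affinity over private mechanisms with two outputs. By \eqref{eq:chernoff} with $n=1$, thresholding a mechanism of affinity $A$ produces a bit of affinity at most $(\tau^{-(1-\alpha)}A)^\alpha+(\tau^\alpha A)^{1-\alpha}$. The minimum over $\tau$ is $2\sqrt A$. Hence $A^\star_\alpha\le A^{\rm bit}_\alpha\le(A^\star_\alpha)^{1/4}$, and \eqref{eq:chernoff} and \eqref{eq:converse} give
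\[
n^\star(\delta_0,\delta_1)\asymp1+\frac{h}{\log(1/A^{\rm bit}_\alpha)}.
\]
\end{remark}

\section{Explicit formulas for local privacy and geo-indistinguishability}\label{sec:explicit}
We now evaluate $D^d_\alpha$ for the metrics most often used. In this section, $n^\star=n^\star(1/8,1/8)$.

\subsection{Local differential privacy at every privacy level}
\begin{theorem}[Closed form for $\eps$-LDP]\label{thm:ldp}
Let $d(x,y)=\eps\mathbf 1_{x\ne y}$ with $\eps>0$. For all $P,Q$ and $\lambda\ge1$,
\begin{equation}\label{eq:ldp}
E^d_\lambda(P\|Q)=(1-e^{-\eps})\Big(E_\lambda(P\|Q)-\frac{\lambda-1}{e^\eps-1}\Big)_+ .
\end{equation}
Moreover, with $\kappa=(e^\eps-1)^2/e^\eps$ and the infimum taken over probability measures,
\begin{equation}\label{eq:infconv}
\frac1{n^\star}\asymp D^d_{1/2}(P\|Q)\asymp\inf_\eta\big\{D_{1/2}(\eta\|Q)+\kappa\,\TV(P,\eta)^2\big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ldp}. Substituting \eqref{eq:ldp} into \eqref{eq:divergence} and \eqref{eq:headline} gives the sample complexity at unequal error levels as a one-dimensional integral, with no optimization left.

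\begin{remark}
The choices $\eta=P$ and $\eta=Q$ in \eqref{eq:infconv} recover the non-private lower bound and the contraction lower bound of order $(\kappa\,\TV(P,Q)^2)^{-1}$ \cite{DJW,AZ}. The larger of these can be far below the truth \cite{PAJL}. Formula \eqref{eq:infconv} shows that one intermediate distribution always closes the gap.
\end{remark}

\subsection{Wasserstein distances and heavy tails}
Let $W_1(P,Q)=\sup\{P\gamma-Q\gamma:\gamma\ 1\text{-Lipschitz}\}$, where the Lipschitz condition refers to $d$. On a space of small diameter, this distance alone determines the answer. The three results of this subsection are proved in Appendix~\ref{app:geo}.

\begin{proposition}\label{prop:diameter}
If $d\le1$, then $\frac2{27}W_1(P,Q)^2\le D^d_\alpha(P\|Q)\le e\,W_1(P,Q)^2$ for all $\alpha\in[-1,2]$.
\end{proposition}

From now on, let $\CX=\R^k$ and $d(x,y)=\eps|x-y|$. For $z$ in the lattice $\Lambda=(\eps\sqrt k)^{-1}\mathbb Z^k$, define the local Wasserstein discrepancy
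\[
w_z=\sup\{P\gamma-Q\gamma:\ \gamma\text{ is $1$-Lipschitz for $d$, and }\gamma(x)=0\text{ when }d(x,z)>1\},
\]
and put
\[
I(\theta)=\sum_{z\in\Lambda}\frac{w_z^2}{\rho_z(\theta)},\qquad\rho_z(\theta)=\int e^{-\theta d(x,z)}\diff(P+Q)(x).
\]

\begin{theorem}[Geo-indistinguishability]\label{thm:geo}
For $0<\theta<1<\theta'$ and all $P$, $Q$ and $\eps$,
\[
c_{k,\theta}\,I(\theta)\le D^d_{1/2}(P\|Q)\le C_{k,\theta'}\,I(\theta'),
\]
where the positive constants depend only on their subscripts.
\end{theorem}

The lower bound comes from a mechanism that reports a lattice point with Laplace-type noise, together with one bit computed from a local Kantorovich potential. This bit carries the fine-scale information that additive noise loses in Example~\ref{ex:laplace}.

For a fixed pair $P\neq Q$, the sample complexity under $\eps$-LDP grows like $\eps^{-2}$ as $\eps\to0$. Under geo-indistinguishability it also depends on the tails.

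\begin{theorem}[Heavy tails]\label{thm:tails}
Let $P\ne Q$ satisfy $\sup_{r>0}r^\beta(P+Q)(|x|>r)<\infty$ for some $\beta>0$. The following hold as $\eps\to0$, with constants depending on $P$, $Q$ and $\beta$.
\begin{enumerate}
\item[(i)] If $\beta\ge2$, then $n^\star\asymp\eps^{-2}$.
\item[(ii)] If $\beta<2$, $\liminf_{r\to\infty}r^\beta P(|x|>r)>0$ and $r^\beta Q(|x|>r)\to0$, then
\[
n^\star\asymp\Big(\frac{\log(1/\eps)}\eps\Big)^\beta .
\]
\end{enumerate}
\end{theorem}

\section{Conclusions and discussions}\label{sec:conclusion}
We have characterized the sample complexity of simple binary testing under local metric privacy, with constants independent of the space and of the distributions. The main step is a capping construction that places near-optimal log-Lipschitz test functions from all scales in one mechanism without spending additional privacy. The resulting divergence is explicit for local differential privacy and detects the effect of heavy tails under geo-indistinguishability.

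Several questions remain. The constant $C_0$ is large, and we have not tried to optimize it. The mechanism $K^\star$ depends on the pair $(P,Q)$, and we do not know the corresponding characterization when one mechanism must serve many hypotheses. It would also be useful to have an analogue for approximate metric privacy, where the output probabilities no longer form a cone.

\appendix
\section{Proof of Theorem~\ref{thm:ldp}}\label{app:ldp}
\textbf{1. The closed form.} For this metric, $\CL$ consists of the functions $s\,(e^{-\eps}+(1-e^{-\eps})u)$ with $s\in[0,1]$ and $u:\CX\to[0,1]$. Maximizing $Pg-\lambda Qg$ first over $u$ and then over $s$ gives
\[
E^d_\lambda(P\|Q)=\big(e^{-\eps}(1-\lambda)+(1-e^{-\eps})E_\lambda(P\|Q)\big)_+,
\]
which is \eqref{eq:ldp}. The first equivalence in \eqref{eq:infconv} is Theorem~\ref{thm:sample}(iii). For the second, write $D=D^d_{1/2}(P\|Q)$ and $r=e^\eps-1$, so that $\kappa=r^2/(1+r)$.

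\medskip\noindent\textbf{2. Upper bound on $D$.} Since $E_\lambda\le\TV$, formula \eqref{eq:ldp} implies, for every $\eta$,
\[
D^d_{1/2}(P\|\eta)\le\frac{2r}{1+r}\int_0^\infty\big(\TV(P,\eta)-t/r\big)_+\diff t=\kappa\,\TV(P,\eta)^2 .
\]
The square root of $D_{1/2}$ is a metric. Theorem~\ref{thm:main}, the triangle inequality and data processing give
\[
D\le C_0D_{1/2}(K^\star P\|K^\star Q)\le2C_0\big(\kappa\,\TV(P,\eta)^2+D_{1/2}(\eta\|Q)\big).
\]

\medskip\noindent\textbf{3. Lower bound on $D$.} Assume $P\ne Q$, and let
\[
\phi(t)=\max\{E_{1+t}(P\|Q),E_{1+t}(Q\|P)\}.
\]
This function is nonincreasing and $1$-Lipschitz, with $\phi(0)=\TV(P,Q)$. By \eqref{eq:ldp},
\[
D\ge\frac r{1+r}\int_0^\infty(1+t)^{-3/2}\big(\phi(t)-t/r\big)_+\diff t .
\]
If $r\le1$, then $\phi(t)-t/r\ge\TV(P,Q)-2t/r$. Hence $D\gtrsim r^2\TV(P,Q)^2\ge\kappa\,\TV(P,Q)^2$, and we take $\eta=Q$.

Suppose $r>1$, and let $t_*>0$ solve $\phi(t_*)=2t_*/r$. For $t\le t_*$ we have $t/r\le\phi(t)/2$, so
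\[
D\ge J/4,\qquad J\coloneqq\int_0^{t_*}(1+t)^{-3/2}\phi(t)\diff t .
\]
If $t_*\ge1$, monotonicity of $\phi$ gives
\[
D_{1/2}(P\|Q)\le2\int_0^\infty(1+t)^{-3/2}\phi(t)\diff t\lesssim J,
\]
and we take $\eta=P$.

If $t_*<1$, then $J\gtrsim t_*\phi(t_*)=r\phi(t_*)^2/2\ge\kappa\phi(t_*)^2/2$. We clip the likelihood ratio, as in \cite{Huber,CKMSU}. Let $\tilde p$ be the pointwise projection of $p$ onto $[q/(1+t_*),(1+t_*)q]$, and let $\eta$ have density $\tilde p/\int\tilde p$. Then $\int|\tilde p-p|\le2\phi(t_*)$. Normalization changes $\tilde p$ by at most the same amount in $L^1$, so $\TV(P,\eta)\le2\phi(t_*)$.

Apply \eqref{eq:taylor} to $(\tilde p,q)$ with $\alpha=1/2$. The integrand vanishes for $\lambda>1+t_*$. For smaller $\lambda$ it is at most the integrand for $(p,q)$, because $\tilde p$ lies between $p$ and $q$. Hence $\|\sqrt{\tilde p}-\sqrt q\|_2^2\le J$. Normalization moves $\sqrt{\tilde p}$ by
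\[
\big|\|\sqrt{\tilde p}\|_2-1\big|\le\|\sqrt{\tilde p}-\sqrt q\|_2
\]
in $L^2$, so $D_{1/2}(\eta\|Q)\le8J$. Altogether, $D_{1/2}(\eta\|Q)+\kappa\,\TV(P,\eta)^2\lesssim J\lesssim D$.\qed

\section{Proofs of Proposition~\ref{prop:diameter} and Theorems~\ref{thm:geo} and~\ref{thm:tails}}\label{app:geo}
Throughout this appendix, $\nu=P-Q$.

\begin{proof}[Proof of Proposition~\ref{prop:diameter}]
Write $W=W_1(P,Q)\le1$. If $g\in\CL$ and $s=\sup g$, then $g\ge s/e$, and $g$ is $s$-Lipschitz by \eqref{eq:increment}. Thus $E^d_{1+t}\le(W-t/e)_+$, for either order of the arguments. Both weights in \eqref{eq:divergence} are at most one, so integration gives the upper bound.

Conversely, any $1$-Lipschitz $\gamma$ can be shifted to take values in $[0,1]$, and then $(1+\gamma)/2\in\CL$. Thus $E^d_{1+t}\ge(W/2-t)_+$, again for either order. For $t\le1/2$, both weights are at least $8/27$. This gives the lower bound.
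\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Rescale so that $\eps=1$. A mechanism with output probabilities $F_j$ satisfies
\begin{equation}\label{eq:triangular}
\sum_j\frac{(\nu F_j)^2}{(P+Q)F_j}\le D_{1/2}(KP\|KQ)\le2\sum_j\frac{(\nu F_j)^2}{(P+Q)F_j}.
\end{equation}
Constants below may depend on $k$ and on the relevant parameter $\theta$ or $\theta'$.

\emph{Upper bound.} Let $(\chi_z)_{z\in\Lambda}$ be the partition of unity by products of one-dimensional tent functions. Each $\chi_z$ is $k$-Lipschitz and supported in the closed unit ball around $z$. For $F\in\CL$, the product $F\chi_z$ has Lipschitz constant at most $e(k+1)F(z)$. Hence
\[
|\nu F|\lesssim\sum_zF(z)w_z .
\]
Moreover,
\[
\sum_zF(z)e^{-\theta'|x-z|}\le F(x)\sum_ze^{-(\theta'-1)|x-z|}\lesssim F(x),
\]
so $\sum_zF(z)\rho_z(\theta')\lesssim(P+Q)F$. The Cauchy--Schwarz inequality now gives
\[
\frac{(\nu F)^2}{(P+Q)F}\lesssim\sum_zF(z)\frac{w_z^2}{\rho_z(\theta')}.
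\]
Sum this over the outputs of $K^\star$, using $\sum_jF_j(z)=1$. The bound follows from \eqref{eq:triangular} and Theorem~\ref{thm:main}.

\emph{Lower bound.} Choose $\gamma_z$ admissible in the definition of $w_z$, with $\nu\gamma_z\ge w_z/2$. Note that $|\gamma_z|\le1$. Put $c=(1-\theta)/(2e)$ and
\[
u_{z,\pm}(x)=e^{-\theta|x-z|}\pm c\gamma_z(x).
\]
Almost everywhere on the unit ball around $z$,
\[
|\nabla u_{z,\pm}|\le\theta e^{-\theta|x-z|}+c\le e^{-\theta|x-z|}-c\le u_{z,\pm}.
\]
Outside the ball, $|\nabla u_{z,\pm}|=\theta u_{z,\pm}$. Thus $u_{z,\pm}\in\CC$. The sum of these functions is $2\sum_ze^{-\theta|x-z|}$, which is bounded by a constant $S$. By Lemma~\ref{lem:complete}, the functions $u_{z,\pm}/(2S)$ are output probabilities of a private mechanism.

For each $z$, we have $(P+Q)u_{z,\pm}\le2\rho_z(\theta)$, and at least one sign satisfies $|\nu u_{z,\pm}|\ge cw_z/2$. Now \eqref{eq:triangular} and the last inequality of Theorem~\ref{thm:main} give $D^d_{1/2}(P\|Q)\gtrsim I(\theta)$.
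\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
By Theorem~\ref{thm:sample}(iii), it suffices to estimate $D=D^d_{1/2}(P\|Q)$. Put $\sigma=(\eps/\log(1/\eps))^\beta$. Constants may depend on $P$, $Q$ and $\beta$, and $\eps$ is small.

\emph{Upper bound on $D$.} We control a test function through its size at a fixed location and let the negative term of the variational formula penalize that size, as is done for Lipschitz test functions in \cite{CGKRZ}. Let $0\ne g\in\CL$, $s=g(0)$ and $\ell=\log(e/s)\ge1$. Since $g(x)\ge se^{-\eps|x|}$, we have $Pg,Qg\ge s/2$ for small $\eps$, uniformly in $g$. Also,
\[
|g(x)-s|\le\min\{1,s(e^{\eps|x|}-1)\}
\le2s\min\{\eps|x|,1\}+\sqrt{es}\,\mathbf 1_{\eps|x|>1}+\mathbf 1_{\eps|x|>\ell/2}.
\]
Let $w=\int\min\{\eps|x|,1\}\diff(P+Q)$. Since $\nu g=\nu(g-s)$, the tail assumption and $\sqrt s\lesssim\ell^{-\beta}$ give
\[
|\nu g|\le2sw+C(\eps/\ell)^\beta .
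\]
Split the penalty $ts/2$ into two equal parts, and treat $s\le\eps^{\beta/2}$ and $s>\eps^{\beta/2}$ separately. For either order of the arguments,
\[
E^d_{1+t}\le(2w-t/4)_++C'\sigma+\big(C\eps^\beta-t\eps^{\beta/2}/4\big)_+ .
\]
Integrating against $(1+t)^{-3/2}$ yields
\[
D\lesssim w^2+\sigma+\eps^{3\beta/2}\lesssim w^2+\sigma .
\]
For $0<\beta'\le1$ with $\beta'<\beta$, the moments of order $\beta'$ are finite, so $w\lesssim\eps^{\beta'}$. If $\beta\ge2$, take $\beta'=1$ to get $D\lesssim\eps^2$. If $\beta<2$, take $\beta/2<\beta'<\min\{\beta,1\}$ to get $D\lesssim\sigma$.

\emph{Lower bound in case (i).} Since $P\ne Q$, there is a function $\gamma:\R^k\to[0,1]$, $1$-Lipschitz for the Euclidean metric, with $\nu\gamma>0$. Then $(1+\eps\gamma)/2\in\CL$, so $E^d_{1+t}(P\|Q)\ge(\eps\,\nu\gamma/2-t)_+$. Hence $D\gtrsim\eps^2$.

\emph{Lower bound in case (ii).} Let $L=4\log(1/\eps)$ and $g(x)=\min\{1,e^{\eps|x|-L}\}\in\CL$. Then
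\[
Pg\ge P(|x|>L/\eps)\gtrsim\sigma,\qquad
Qg\le Q\big(|x|>L/(2\eps)\big)+\eps^2=o(\sigma).
\]
Thus $E^d_\lambda(P\|Q)\gtrsim\sigma$ for $1\le\lambda\le2$, and $D\gtrsim\sigma$.
\end{proof}

\end{document}
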